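# A Short Proof of the Generic Nonconvergence of Bayesian Actions and Beliefs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Feldman showed that in a two-armed bandit with countably many outcomes, a residual set of parameters and priors leads to posterior beliefs that almost surely fail to converge. If the rewards of the two arms are nonconstant and have the same infimum, actions fail to converge as well. If the infima differ, the arm with the lower one is abandoned. This paper gives a short, self-contained proof of these results. Dynamic programming, the Gittins index theorem and the continuity of the index are all replaced by one inequality between current expected rewards. *JEL* Classification Numbers: C11, D83.

## I. INTRODUCTION

Models of optimal learning, such as those of Rothschild [10] and Easley and Kiefer [2], ask where the beliefs and actions of a Bayesian experimenter end up. The experimenter herself is certain that her beliefs will converge, since under her prior they form a martingale. Under the true distribution they need not. Freedman [4] proved that with countably many outcomes, for all pairs of parameter and prior outside a set of first category, the posterior concentrates on every nonempty open set again and again. His theorem is treated by Ghosal and van der Vaart [5, Theorem 6.12], and Huttegger, Walsh and Zaffora Blando [8] give an effective version.

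Feldman [3] carried this phenomenon over to a decision-maker who chooses what to observe.¹ His proof, of which I know no later simplification, has three parts. Freedman's theorem, which is quoted, drives beliefs about an arm close to a pessimistic point mass. The theorem of Gittins and Jones [6] reduces optimal choice to a comparison of indices. Finally, six lemmas and propositions, with an appendix, establish that the index is continuous, so that beliefs near a pessimistic point mass have a low index.

The point of the present paper is that the last two parts are unnecessary. Let rewards be nonnegative and let $\alpha$ be the discount factor. After her first move, the decision-maker can do no better than if she were paid by *both* arms in every period. It follows in a few lines that an optimally chosen arm has a current expected reward at least $1-\alpha$ times that of the other arm. Nothing more about optimal behavior is needed.

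To keep the argument complete, Freedman's theorem is proved here too. The idea of that proof, a prior that collapses to a point mass when one particular outcome occurs, is Freedman's. Beyond elementary integration theory, only the textbook facts of Section II are used. The conclusions are Feldman's, under his hypotheses, and they hold however ties between the arms are broken.

¹ Statements and numbering refer to the working paper version of [3], in which the outcome spaces are countable.

## II. NOTATION AND MATHEMATICAL PRELIMINARIES

### II.1. *Notational Conventions*

Let $N=\{1,2,\dots\}$ have the discrete topology. For a Polish space $W$, let $P(W)$ be the Polish space of Borel probability measures on $W$ under weak convergence, and let $\delta_w$ be the point mass at $w$. By the portmanteau theorem [1, Section 2], the map $\mu\mapsto\int g\,d\mu$ is lower semicontinuous (l.s.c.) whenever $g$ is bounded and l.s.c. Finite products and countable sums of nonnegative l.s.c. functions are l.s.c.

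Put $S=P(N)$. Call $\lambda\in S$ *positive* if $\lambda(i)>0$ for all $i$. Mixing with a fixed positive element shows that the positive elements are dense in $S$.

### II.2. *Category*

A subset of a Polish space is *residual* if it contains a countable intersection of open dense sets. Residual sets are dense, by Baire's theorem. The product of two residual sets is residual, because the product of two open dense sets is open and dense.

## III. THE MODEL

### III.1. *Preliminary Description*

At each date $t=0,1,\dots$ the decision-maker plays an arm $k\in\{1,2\}$, observes an outcome $i\in N$ drawn from an unknown law $\theta_k\in S$, and receives $R_k(i)$. The functions $R_k$ are bounded, $c_k=\inf_i R_k(i)$, and the discount factor is $\alpha\in(0,1)$. Relabeling the arms and subtracting a common constant from all rewards, we assume throughout that
$$0=c_1\le c_2 .$$
The expected reward of arm $k$ under a law $\lambda\in S$, and under a belief $\nu\in P(S)$, are
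$$r_k(\lambda)=\sum_i R_k(i)\lambda(i),\qquad U_k(\nu)=\int r_k\,d\nu .$$
The function $r_k$ is bounded and continuous, with infimum $c_k$.

As in [3], the prior on $\theta=(\theta_1,\theta_2)$ is a product $\mu=\mu_1\times\mu_2$. Genericity therefore refers to the space $(S\times P(S))^2$ of quadruples $(\theta_1,\mu_1,\theta_2,\mu_2)$.

### III.2. *Probability Spaces and Policies*

Let $\omega=(\omega_{kn})$, where $\omega_{kn}$ is the outcome that arm $k$ yields if it is played an $n$th time. Under the objective probability $Q_\theta$ these entries are independent and $\omega_{kn}$ has law $\theta_k$. The subjective probability is $P_\mu=\int Q_\theta\,\mu(d\theta)$.

A *policy* selects an arm at each date as a function of past actions and outcomes. If arm $k$ has been played $n_k(t)$ times before date $t$, then playing it at date $t$ pays
$$Z_k(t)=R_k(\omega_{k,\,n_k(t)+1}).$$
A policy is *optimal for* $\mu$ if it maximizes the $P_\mu$-expectation of the discounted sum of rewards.

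### III.3. *Posterior Beliefs and Optimal Behavior*

Let $\nu_k(n)$ be the result of updating $\mu_k$ successively on $\omega_{k1},\dots,\omega_{kn}$ by Bayes' rule. Following [3], an outcome to which the current belief assigns probability zero leaves that belief unchanged. Note that $\nu_k(n)$ is defined for all $n\ge0$, whether or not arm $k$ is ever played $n$ times. Note also that a null set of $\nu_k(n)$ is null for every later term of the sequence.

The belief at date $t$ is $\mu(t)=\nu_1(n_1(t))\times\nu_2(n_2(t))$. We assume that at each date the decision-maker plays the first move of some policy that is optimal for $\mu(t)$. The optimal stationary policy of [3] is one such rule.

## IV. GENERIC LIMIT THEOREMS

### IV.1. *Two Lemmas*

The first lemma limits how much current reward can be given up for the sake of information.

**LEMMA 4.1.** *If a policy optimal for $\mu_1\times\mu_2$ begins with arm $k$, and $l$ is the other arm, then*
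$$U_k(\mu_k)\ \ge\ (1-\alpha)\,U_l(\mu_l). \tag{1}$$

*Proof.* Write $u_h=U_h(\mu_h)$ for $h=1,2$. Under any policy, a history of play before date $t$ constrains only the entries of $\omega$ already observed. So under $Q_\theta$, given that history, the next entry for arm $h$ has law $\theta_h$. Thus $Z_h(t)$ has $Q_\theta$-mean $r_h(\theta_h)$, and hence $P_\mu$-mean $u_h$.

Rewards are nonnegative, so the reward at date $t$ is at most $Z_k(t)+Z_l(t)$. A policy that begins with arm $k$ is therefore worth at most
$$u_k+\sum_{t\ge1}\alpha^t(u_k+u_l)=\frac{u_k+\alpha u_l}{1-\alpha}.$$
Playing arm $l$ forever is worth $u_l/(1-\alpha)$. Optimality thus requires $u_k+\alpha u_l\ge u_l$. ∎

Say that a sequence $\{\nu(n)\}$ in $P(S)$ *wanders* if $\limsup_n\nu(n)(G)=1$ for every nonempty open $G\subset S$.

**LEMMA 4.2** [Freedman]. *There is a residual set $\Sigma\subset S\times P(S)$ such that, whenever $(\theta_k,\mu_k)\in\Sigma$, the sequence $\{\nu_k(n)\}$ wanders $Q_\theta$ a.s.*

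*Proof.* Only one arm is involved, so we drop the subscript $k$. Fix a nonempty open $G\subset S$. For a sample $w\in N^n$ let $\lambda(w)=\lambda(w_1)\cdots\lambda(w_n)$, and define
$$f_n(\theta,\mu)=\sum_{w\in N^n}\theta(w)\,\frac{\int_G\lambda(w)\,\mu(d\lambda)}{\int_S\lambda(w)\,\mu(d\lambda)},\qquad\text{with } 0/0=0 .$$
When its denominator is positive, the ratio is the posterior probability of $G$ given $w$. Hence $f_n(\theta,\mu)\le E_\theta[\nu(n)(G)]$. For $m\in N$ put
$$O(G,m)=\{(\theta,\mu): f_n(\theta,\mu)>1-1/m\ \text{ for some } n\ge m\}.$$

*This set is open.* Each ratio has an l.s.c. numerator and a continuous denominator, so it is l.s.c. wherever the denominator is positive. Elsewhere it takes its least possible value, $0$, and so is l.s.c. there too. Since $\theta(w)$ is continuous in $\theta$, the function $f_n$ is l.s.c.

*This set is dense.* It suffices to approximate pairs $(\theta,\mu)$ with $\theta$ positive. Choose a positive $\gamma\in G$. Let $T_j:S\to S$ be the continuous map that moves the mass of outcome $j$ to outcome $j+1$, and put
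$$\mu^j=(1-1/j)\,\mu\circ T_j^{-1}+(1/j)\,\delta_\gamma .$$
For every $\lambda$ we have $\lambda(j)\to0$, and so $T_j\lambda\to\lambda$. By bounded convergence, $\mu^j\to\mu$. A sample containing the outcome $j$ is impossible under every $T_j\lambda$ but possible under $\gamma$, so it turns the prior $\mu^j$ into the posterior $\delta_\gamma$. Therefore
$$f_n(\theta,\mu^j)\ \ge\ 1-(1-\theta(j))^n\ \longrightarrow\ 1\quad\text{as } n\to\infty,$$
and $(\theta,\mu^j)\in O(G,m)$ for every $j$.

Let $\Sigma$ be the intersection of the sets $O(G,m)$ over all $m\in N$ and all $G$ in a countable base of nonempty open sets. For $(\theta,\mu)\in\Sigma$ and $G$ in the base, Fatou's lemma gives
$$E_\theta\big[\limsup_n\nu(n)(G)\big]\ \ge\ \limsup_n E_\theta[\nu(n)(G)]=1 .$$
So almost surely $\limsup_n\nu(n)(G)=1$ for every $G$ in the base, and hence for every nonempty open $G$. ∎

Applying the definition of wandering to the nonempty open sets $\{r_k<c_k+\varepsilon\}$, and recalling that $r_k$ is bounded, we see that
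$$\liminf_n U_k(\nu_k(n))=c_k\quad\text{whenever } \{\nu_k(n)\}\text{ wanders.} \tag{2}$$

### IV.2. *Generic Outcomes when $c_1\ne c_2$*

The following is Proposition 4.8 of [3].

**PROPOSITION 4.3.** *Let $c_1<c_2$. If $(\theta_1,\mu_1)$ lies in the residual set $\Sigma$ and $(\theta_2,\mu_2)$ is arbitrary, then $Q_\theta$ a.s. arm 1 is played only finitely often.*

*Proof.* Recall that $c_1=0$. By Lemma 4.2 and (2), almost surely there is an $n$ with $U_1(\nu_1(n))<(1-\alpha)c_2$. Since $U_2\ge c_2$ at every belief, (1) rules out an $(n+1)$st play of arm 1. ∎

### IV.3. *Generic Outcomes when $c_1=c_2$*

The following is Proposition 4.9 of [3].

**PROPOSITION 4.4.** *Let $c_1=c_2$, and let neither $R_1$ nor $R_2$ be constant. If $(\theta_1,\mu_1,\theta_2,\mu_2)$ lies in the residual set $\Sigma\times\Sigma$, then $Q_\theta$ a.s. each arm is played infinitely often.*

*Proof.* Here $c_1=c_2=0$. Almost surely both $\{\nu_1(n)\}$ and $\{\nu_2(n)\}$ wander. Fix such an $\omega$, and suppose that arm $l$ is played exactly $a<\infty$ times. From some date on, the belief about arm $l$ is $\nu_l(a)$ and the other arm $k$ is always played. By (1),
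$$U_k(\nu_k(n))\ \ge\ (1-\alpha)\,U_l(\nu_l(a))\quad\text{for all large } n,$$
and so (2) forces $U_l(\nu_l(a))=0$. The set $G=\{r_l>0\}$ is therefore null for $\nu_l(a)$, and hence for every $\nu_l(n)$ with $n\ge a$. But $G$ is open, and it is nonempty because $R_l$ is not constant. This contradicts the wandering of $\{\nu_l(n)\}$. ∎

In this setting $r_1$ is continuous, affine and nonconstant, so $r_1(\theta_1)\ne r_2(\theta_2)$ on an open dense set. Generically, then, one of the two arms played infinitely often is strictly inferior.

### IV.4. *Generic Beliefs*

It remains to prove the assertion about beliefs made in the abstract and introduction of [3].

**PROPOSITION 4.5.** *If $(\theta_1,\mu_1,\theta_2,\mu_2)\in\Sigma\times\Sigma$, then whatever the rewards and the policy, $Q_\theta$ a.s. the sequence $\{\mu(t)\}$ does not converge.*

*Proof.* Fix an $\omega$ for which both sequences $\{\nu_k(n)\}$ wander. Some arm $k$ is played infinitely often, so the $k$th marginal of $\mu(t)$ runs through the whole sequence $\{\nu_k(n)\}$. By the portmanteau theorem, a limit of this sequence would assign probability one to every closed ball of positive radius in $S$. This is impossible, since two such balls can be disjoint. ∎

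## V. CONCLUDING REMARKS

Feldman describes his optimal policy by means of the Gittins index. Even if that description is taken as the definition of the policy, no appeal to the index theorem is needed. The index $M_k$ is the infimum of the lump sums $m$ for which immediate retirement is optimal, when the only options at each date are to play arm $k$ or to retire with $m$. Our normalization of rewards shifts both indices by the same constant. Let $u_k$ be the current expected reward of arm $k$. Never retiring is worth $u_k/(1-\alpha)$, while for $m\ge0$ any plan that plays at least once is worth at most $u_k/(1-\alpha)+\alpha m$. Hence
$$\frac{u_k}{1-\alpha}\ \le\ M_k\ \le\ \frac{u_k}{(1-\alpha)^2},$$
and $M_k\ge M_l$ implies (1) directly. The lower bound is classical, and the excess over it is, up to scale, the learning component of Gittins and Wang [7]. Bounding a value by that of a more generous problem is also a familiar device. I claim no novelty for the bounds themselves, only for the observation that they can replace the continuity theory of [3].

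The index theorem requires independent arms, but the proof of Lemma 4.1 does not. As a result, Proposition 4.4 also holds for a residual subset of $S^2\times P(S^2)$, where priors may be correlated. To see this, first restrict attention to the residual set of priors that give every finite sample positive probability, so that the order of updating is irrelevant. Fix $a\ge0$, and let $\nu(n)$ be the joint posterior after $a$ outcomes of arm $l$ and $n$ outcomes of arm $k$. Repeat the proof of Lemma 4.2 with $G\subset S^2$, both components of $\gamma$ positive, the sum taken over both samples, and $T_j$ acting on coordinate $k$. This shows that generically $\{\nu(n)\}$ almost surely wanders in $P(S^2)$, for all $a$ and both choices of $k$. The open set $\{r_k-(1-\alpha)r_l<-\varepsilon\}$ is nonempty for small $\varepsilon>0$, so (1) fails at $\nu(n)$ for infinitely many $n$. Arm $l$ therefore cannot be played exactly $a$ times.

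Whether residual sets deserve to be called large is a separate question, discussed in [3] and, in general terms, by Oxtoby [9]. The proof does show where the nonconvergence of actions comes from. Generic beliefs about an arm repeatedly become extremely pessimistic, and when an arm's expected reward is close to its infimum, information about it is worth almost nothing.
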